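# THE PRICE OF HARD THRESHOLDING IN OFFLINE REINFORCEMENT LEARNING WITH NOISY ACTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hard thresholding confines an offline reinforcement learning (RL) agent to the $100(1-\alpha)\%$ highest density region of a Gaussian behaviour policy. We ask how far the best confined policy can fall below the behaviour policy itself. Without noise, the worst loss is of order $\alpha$ at a fixed horizon and becomes total at horizons beyond $1/\alpha$. We show that Gaussian action noise changes both exponents, and we determine them exactly. If the noise is $\sigma$ times the behaviour policy's own spread, the worst loss is $\alpha^{\theta_1\coth\theta_1+o(1)}$ and the critical horizon is $\alpha^{-\theta_2\coth\theta_2+o(1)}$, where $\cosh\theta_1=\sqrt{1+\sigma^2}$ and $\cosh\theta_2=1+\sigma^2$. With a second-order term given by the first zero of the Airy function, our bounds match up to powers of $\log(1/\alpha)$.

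## 1 INTRODUCTION

Many offline RL methods avoid extrapolation by discarding actions that the behaviour policy rarely takes. Anonymous (n.d.) makes this rule explicit. Each behaviour policy is modelled as a Gaussian, and every action outside the resulting highest density regions (HDRs) is declared out-of-distribution and penalised.

The guarantees for that method, its Theorems 2 and 3, assume that the retained region always contains an action at least as good as the behaviour policy's average. The assumption can fail, because the behaviour policy may owe its return to its rare actions. How much can hard thresholding then lose?

The usual estimate charges the discarded mass $\alpha$ at every step. In a noisy environment, however, actions inside the region can partly reproduce the effect of actions outside it. We find exactly how well they can do so.

The paper contributes the following:

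- **The exact price.** We determine the worst loss at a fixed horizon. At every positive noise level it is polynomially smaller than the discarded mass.
- **The critical horizon.** Below this horizon, one explicit confined policy matches the behaviour policy in every environment. Above it, there is an environment in which every confined policy loses almost the whole return.
- **A sharp rate for the Gaussian channel.** Polyanskiy & Wu (2014) showed that a peak constraint $\rho$ costs $e^{-\Theta(\rho^2)}$ in capacity. Our constructions give the constant in this exponent and the next term.

## 2 BACKGROUND

**Notation.** The symbols are collected in Appendix A.

**Markov Decision Process.** We consider Markov decision processes (MDPs) with a Borel state space, actions in $\mathbb R^d$, rewards in $[0,1]$ and discount factor $\gamma\in[0,1)$. The effective horizon is $H=1/(1-\gamma)$. The behaviour policy is $\beta(s)=\mathcal N(\mu(s),\Sigma(s))$ with $\Sigma(s)$ positive definite.

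**Highest Density Region.** Write an action as $a=\mu(s)+\Sigma(s)^{1/2}x$. The HDR (Hyndman, 1996) is the ball $B_\rho=\{|x|\le\rho\}$, where $\mathbb P(\chi^2_d>\rho^2)=\alpha$. For fixed $d$,
$$\rho^2/2=\log(1/\alpha)+O(\log\log(1/\alpha)).$$
A policy, possibly randomised and history-dependent, is *confined* if it always chooses $x\in B_\rho$. Let $V^*_\alpha$ be the supremum of $V^\pi$ over confined policies.

**Definition 1.** An MDP has *relative noise* $\sigma$ for $\beta$ if, for some Markov kernel $J$, the reward and next state are drawn as
$$(r,s')\sim J(s,\,x+\sigma\xi),$$
where $\xi\sim\mathcal N(0,I_d)$ is fresh at every step. The *price of hard thresholding* is
$$\mathcal L(\alpha,H)=\sup\frac{V^\beta(s)-V^*_\alpha(s)}{H},$$
where the supremum is over all such MDPs, behaviour policies and states.

No regularity is required of $J$. The definition covers actuator noise. It also covers control-affine dynamics $s'=b(s)+G(s)a+w$, provided that the reward depends on $(s,s')$ and that $w$ is Gaussian with covariance at least $\sigma^2G\Sigma G^\top$.

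## 3 MOTIVATION

First take $\sigma=0$. Conditioning $\beta$ on its HDR gives a confined policy that can be coupled to agree with $\beta$ for $k$ steps with probability $(1-\alpha)^k$. The resulting bound is attained by the MDP that pays reward 1 from the first discarded action onwards. Hence
$$\mathcal L(\alpha,H)=\frac{\alpha H}{1+\alpha(H-1)}.$$

Noise does not improve the order of the conditioned policy's loss. In the single-state MDP with reward $1-e^{-|x+\sigma\xi|^2}$, it still loses a constant multiple of $\alpha$ as $\alpha\to0$. A better confined policy exists, however, and Table 1 shows its exponents.

Table 1: Exponents given by Theorems 1 and 2.

| Relative noise $\sigma$ | 0 | 1 | 3 | 10 |
|---|---|---|---|---|
| Price at a fixed horizon | $\alpha$ | $\alpha^{1.25}$ | $\alpha^{1.92}$ | $\alpha^{3.01}$ |
| Critical horizon | $\alpha^{-1}$ | $\alpha^{-1.52}$ | $\alpha^{-3.01}$ | $\alpha^{-5.31}$ |

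## 4 MAIN RESULTS

Section 4.1 states the bounds. Sections 4.2 and 4.3 give the two constructions behind them.

### 4.1 The Price of Hard Thresholding

Fix $d\ge1$ and $\sigma>0$. Let $c_{\rm Ai}=2^{2/3}|a_1|\approx3.71$, where $a_1$ is the first zero of the Airy function. For $p\in\{1,2\}$, define $\theta_p>0$, $\Lambda_p$ and $\mathcal E_p$ by
$$\cosh\theta_p=(1+\sigma^2)^{p/2},\qquad \Lambda_p=\frac{\rho^2}{2}\coth\theta_p,\qquad \mathcal E_p=\exp\!\Big(-\theta_p\big(\Lambda_p+c_{\rm Ai}\Lambda_p^{1/3}\big)\Big).$$
Thus $\mathcal E_p=\alpha^{\theta_p\coth\theta_p+o(1)}$ as $\alpha\to0$. Unless stated otherwise, $C$ denotes a constant depending only on $(d,\sigma)$, and $\rho$ is sufficiently large in terms of $(d,\sigma)$. A factor $\rho^C$ is polylogarithmic in $1/\alpha$.

#### 4.1.1 HOMOGENEOUS DATASETS

**Theorem 1.** *For every $H\ge1$,*
$$\rho^{-C}\mathcal E_1\le\mathcal L(\alpha,H)\le\rho^{C}H\mathcal E_1 .$$

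*Proof.* See Appendix B. □

The lower bound uses a single-state MDP, which trivially satisfies both Lipschitz assumptions of Anonymous (n.d.).

One might expect the loss to become total near $H=1/\mathcal E_1$. In fact this happens polynomially later.

**Theorem 2.** *For every $H\ge1$,*
$$1-\frac{\rho^C}{\sqrt{H\mathcal E_2}}\le\mathcal L(\alpha,H)\le\rho^C\sqrt{H\mathcal E_2}.$$

*Proof.* See Appendix B. □

The price therefore passes from $o(1)$ to $1-o(1)$ within polylogarithmic factors of $H=1/\mathcal E_2$. Equivalently, the largest level that is safe at horizon $H$ is $\alpha=H^{-\tanh(\theta_2)/\theta_2+o(1)}$.

#### 4.1.2 HETEROGENEOUS DATASETS

Suppose the agent is confined to the union of the HDRs of $\beta_0,\dots,\beta_{K-1}$, and the MDP has relative noise $\sigma$ for each of them. Any measurable switching policy $s\mapsto\beta_{i(s)}(s)$ is again a Gaussian policy satisfying Definition 1, and its HDR lies in the union. Both upper bounds therefore hold against every switching policy, with no dependence on $K$.

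### 4.2 The Confined Policy

Let $q$ be the density of $\mathcal N(0,(1+\sigma^2)I_d)$. This is the law of $x+\sigma\xi$ under $\beta$. For a finite measure $\nu$, put $\ell_\nu=(\nu*\varphi_\sigma)/q$. Norms $\|\cdot\|_p$ are taken in $L^p(q)$.

Let $(z_j,w_j)_{j\le n}$ be the $n$-point Gauss quadrature rule for the law of $|\xi|^2/2$. Its nodes are the zeros of the Laguerre polynomial $L_n^{(d/2-1)}$, and we write $\zeta_n$ for the largest. Choose the largest $n$ with $\zeta_n\le\Lambda_p$, and define the probability measure
$$\nu_p\ \propto\ \sum_{j=1}^n w_j\,e^{(1-\tanh\theta_p)z_j}\;\mathrm{Unif}\big\{|x|^2=2z_j\tanh\theta_p\big\}.\tag{1}$$
The policy $x\sim\nu_p$ plays on $O(\log(1/\alpha))$ concentric shells inside the HDR. It depends on the environment only through $\sigma$.

**Proposition 3.** *For $p\in\{1,2\}$, $\ \|\ell_{\nu_p}-1\|_p^p\le\rho^C\mathcal E_p$.*

*Proof.* See Appendix B. □

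### 4.3 The Worst Environment

Call a bounded measurable $f:\mathbb R^d\to\mathbb R$ a *witness* if
$$\int fq=1\qquad\text{and}\qquad f*\varphi_\sigma\le0\ \text{ on }B_\rho .$$
A witness is a payoff on which $\beta$ gains in expectation and no retained action does.

**Proposition 4.** *There are witnesses $f_1$ and $f_2$ with*
$$\|f_1\|_\infty\le\rho^C/\mathcal E_1,\qquad \max\{\|f_2\|_\infty,\|f_2\|_2^2\}\le\rho^C/\mathcal E_2 .$$

*Proof.* See Appendix B. □

## 5 CONSEQUENCES

### 5.1 The Penalised Bellman Operator

The operator $\mathcal T^*_\beta$ of Anonymous (n.d.) applies the optimality backup inside the HDR and returns a target $Q^{\rm LB}_\beta$ outside it. With $r_{\min}=0$ and $r_{\max}=1$, that target satisfies $Q_\beta^{\rm LB}\le\max\{V^\beta-1,0\}$. The operator is a contraction, with fixed point $Q^*_\beta$. Our bounds let a condition on $(\alpha,H,d,\sigma)$ replace the assumption on $Q^\beta$.

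**Corollary 5.** *If $H\mathcal L(\alpha,H)\le1$, then $\sup_aQ^*_\beta(s,a)=V^*_\alpha(s)$ for all $s$, and the action of an optimal deterministic confined policy attains the supremum.*

*Proof.* See Appendix B. □

### 5.2 Moderate Levels

When $\alpha$ is fixed and the noise grows, classical moment matching applies. Put $b_0=0$. Let $b_{2n-1}$ and $b_{2n}$ be twice the largest zeros of $L_n^{(d/2-1)}$ and $L_n^{(d/2)}$, respectively. The sequence increases, with $b_1=d$, $b_2=d+2$ and $b_3=d+2+\sqrt{2d+4}$.

**Proposition 6.** *Fix $d$ and $\alpha$, and let $b_j\le\rho^2<b_{j+1}$. For all large $\sigma$, Theorems 1 and 2 hold with $\mathcal E_p$ replaced by $\sigma^{-2p(j+1)}$ and $\rho^C$ replaced by a constant depending on $(d,\alpha)$.*

*Proof.* See Appendix B. □

The ablation in Anonymous (n.d.) includes $\alpha=0.5$, $0.3$ and $0.1$, on tasks with $d=3$ and $d=6$. In both dimensions these levels have fixed-horizon prices of order $\sigma^{-2}$, $\sigma^{-4}$ and $\sigma^{-6}$, respectively.

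### 5.3 The Peak-Limited Gaussian Channel

Take $d=1$. Let $\mathsf C(\rho)$ be the supremum of the mutual information $I(X;X+\sigma\xi)$ subject to $\mathbb EX^2\le1$ and $|X|\le\rho$.

**Corollary 7.** $\ \rho^{-C}\mathcal E_2\le\frac12\log(1+\sigma^{-2})-\mathsf C(\rho)\le\rho^C\mathcal E_2$.

*Proof.* See Appendix B. □

## 6 CONCLUSION

In a noisy environment, the discarded probability overstates the cost of hard thresholding by a polynomial factor. The worst-case cost and the horizon at which it becomes total are both governed by $\theta\coth\theta$, at two different values of $\theta$. Policies supported on a few shells of the HDR attain both rates.

## REFERENCES

Anonymous. Offline reinforcement learning through trajectory clustering and lower bound penalisation. Manuscript under review, n.d.

DLMF. *NIST Digital Library of Mathematical Functions*, Chapter 18.

O. Hernández-Lerma and J. B. Lasserre. *Further Topics on Discrete-Time Markov Control Processes*. Springer, 1999.

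R. J. Hyndman. Computing and graphing highest density regions. *The American Statistician*, 50, 1996.

J. Indritz. An inequality for Hermite polynomials. *Proc. Amer. Math. Soc.*, 12, 1961.

T. Karvonen and S. Särkkä. Gaussian kernel quadrature at scaled Gauss–Hermite nodes. *BIT Numerical Mathematics*, 59, 2019.

T. Karvonen, C. J. Oates, and M. Girolami. Integration in reproducing kernel Hilbert spaces of Gaussian kernels. *Mathematics of Computation*, 90, 2021.

A. Kumar, J. Fu, M. Soh, G. Tucker, and S. Levine. Stabilizing off-policy Q-learning via bootstrapping error reduction. In *NeurIPS*, 2019.

Y. Liu, A. Swaminathan, A. Agarwal, and E. Brunskill. Provably good batch off-policy reinforcement learning without great exploration. In *NeurIPS*, 2020.

Y. Ma, Y. Wu, and P. Yang. On the best approximation by finite Gaussian mixtures. arXiv preprint, 2024.

Y. Polyanskiy and Y. Wu. Peak-to-average power ratio of good codes for Gaussian channel. *IEEE Trans. Inf. Theory*, 60, 2014.

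G. Szegő. *Orthogonal Polynomials*. AMS, 4th edition, 1975.

A. Tietäväinen. An upper bound on the covering radius as a function of the dual distance. *IEEE Trans. Inf. Theory*, 36, 1990.

J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

Y. Wu and S. Verdú. The impact of constellation cardinality on Gaussian channel capacity. In *Allerton Conference*, 2010.

## A NOTATIONS

- $\varphi_\sigma$: the density of $\mathcal N(0,\sigma^2I_d)$, with $\varphi=\varphi_1$, so that $q=\varphi*\varphi_\sigma$
- $\xi$: a standard Gaussian vector in $\mathbb R^d$
- $|k|$: the sum of the entries of a multi-index $k\in\mathbb N_0^d$
- $\psi_k$: the Hermite functions, an orthonormal basis of $L^2(\mathrm dx)$ in which $\psi_k/\varphi$ is a polynomial of degree $|k|$
- $\|\cdot\|_{L^p(\mathrm dy)}$: a norm with respect to Lebesgue measure
- $\asymp$: equality up to constant factors

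## B PROOFS

We use three classical facts.

**(F1)** Mehler's formula (DLMF, §18.18): for $t>0$ there is $c_t>0$ such that
$$\exp\Big(-\tfrac{\coth t}{2}(|u|^2+|v|^2)+\tfrac{u\cdot v}{\sinh t}\Big)=c_t\sum_k e^{-t|k|}\psi_k(u)\psi_k(v).$$

**(F2)** $|\psi_k|\le1$ (Indritz, 1961). In one dimension $\int u^2\psi_k^2=k+\frac12$, so Cauchy–Schwarz in each coordinate gives $\int|\psi_k|\le C(1+|k|)^{d/2}$.

**(F3)** $\zeta_n=4n-c_{\rm Ai}(4n)^{1/3}+O(1)$ (DLMF, §18.16(iv)).

By (F3), the integer $n$ in (1) satisfies $4n=\Lambda_p+c_{\rm Ai}\Lambda_p^{1/3}+O(1)$. Hence
$$n\asymp\rho^2,\qquad e^{-4n\theta_p}\asymp\mathcal E_p.\tag{2}$$

**Lemma 8.** *Let $\rho,\sigma>0$ be arbitrary. Let $\nu$ be a probability measure on $B_\rho$, let $f$ be a witness, and put $M=\max\{\|f\|_\infty,\|f\|_2^2\}$. Then*
$$\max\Big\{\frac1{2\|f\|_\infty},\ 1-34\sqrt{M/H}\Big\}\le\mathcal L(\alpha,H)\le\min\big\{H\|\ell_\nu-1\|_1,\ \sqrt H\,\|\ell_\nu-1\|_2\big\}.$$

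*Proof.* Let $y_i=x_i+\sigma\xi_i$ be the noisy action at step $i\ge0$. The $y_i$ are i.i.d. with density $q$ under $\beta$, and i.i.d. with density $\ell_\nu q$ under the policy $x\sim\nu$. In both cases $r_i$ is the same randomised function of $y_0,\dots,y_i$. The two expectations of $r_i$ therefore differ by at most the total variation distance between the product laws.

This distance is at most $(i+1)\|\ell_\nu-1\|_1$. By Pinsker's inequality and $D_{\rm KL}\le\chi^2$, it is also at most $\sqrt{i+1}\,\|\ell_\nu-1\|_2$. Average with weights $(1-\gamma)\gamma^i$, under which $i+1$ has mean $H$, and apply Jensen's inequality. This gives the upper bound.

For the first lower bound, take a single state with reward $\frac12+f(y)/(2\|f\|_\infty)$. The mean reward is $\frac12+1/(2\|f\|_\infty)$ under $\beta$, and at most $\frac12$ for every retained action.

For the second, note that $M\ge1$, and put
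$$\eta=\frac1{4M},\qquad T=\lceil\sqrt{HM}\rceil,\qquad W_i=\prod_{l<i}(1+\eta f(y_l)).$$
The state records $(i,W_i)$ until time $T$ and is then frozen. The reward is zero before time $T$, and equals $\mathbf 1\{W_T\ge e^{\eta T/4}\}$ from then on.

Under any confined policy, $(W_i)$ is a positive supermartingale starting at 1. By Markov's inequality, $\mathbb P(W_T\ge e^{\eta T/4})\le e^{-\eta T/4}$.

Under $\beta$, the inequality $(1+u)^{-1}\le1-u+2u^2$ for $u\ge-\frac12$ gives
$$\int\frac{q}{1+\eta f}\le1-\eta+2\eta^2M=1-\frac\eta2.\tag{3}$$
Thus $\mathbb EW_T^{-1}\le e^{-\eta T/2}$, and so $\mathbb P(W_T<e^{\eta T/4})\le e^{-\eta T/4}$. Since $T\le2\sqrt{HM}$,
$$\mathcal L\ge\gamma^T(1-2e^{-\eta T/4})\ge1-\frac TH-\frac{32M}{T}\ge1-34\sqrt{M/H}.\qquad\square$$

**Lemma 9.** *Let $p\in\{1,2\}$, $t=\theta_p/p$ and $\kappa=\coth\theta_p$. There are $\kappa',c_0>0$, depending only on $(d,\sigma,p)$, such that*
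$$\mathcal K(x,y):=\varphi(x)\,\varphi_\sigma(y-x)\,q(y)^{1/p-1}=c_0\sum_ke^{-t|k|}\psi_k(\sqrt\kappa\,x)\,\psi_k(\sqrt{\kappa'}\,y).$$

*Proof.* For both values of $p$, the definition of $\theta_p$ gives
$$\sinh^2t=\frac{\sigma^2}p,\qquad \kappa=\frac{1+\sigma^2}{\sigma^2}\tanh t.$$
Up to an additive constant,
$$\log\mathcal K=-\frac{1+\sigma^2}{2\sigma^2}|x|^2-\frac{\cosh^2t}{2\sigma^2(1+\sigma^2)}|y|^2+\frac{x\cdot y}{\sigma^2}.$$
Set $\kappa'=\sinh t\cosh t/(\sigma^2(1+\sigma^2))$. Then $\sqrt{\kappa\kappa'}=\sinh t/\sigma^2$, and the display is the exponent in (F1) at $u=\sqrt\kappa x$, $v=\sqrt{\kappa'}y$. □

**Proof of Proposition 3.** Let $\lambda=\sum_jw_j\,\mathrm{Unif}\{|u|^2=2z_j\}$. The spherical average of a polynomial of degree below $4n$ is a polynomial in $|u|^2$ of degree at most $2n-1$. Hence $\lambda$ and $\varphi(u)\,\mathrm du$ give every such polynomial the same integral.

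Let $m$ be $\kappa^{-d/2}$ times the image of the measure $\lambda/\varphi$ under $u\mapsto u/\sqrt\kappa$. It is supported in $B_\rho$, because $2\zeta_n/\kappa\le\rho^2$. Define
$$\delta_k=\int\psi_k(\sqrt\kappa x)\,m(\mathrm dx)-\int\psi_k(\sqrt\kappa x)\,\mathrm dx .$$
Since $\psi_k/\varphi$ is a polynomial of degree $|k|$, we have $\delta_k=0$ for $|k|<4n$.

We next bound the mass of $m$. The function $z\mapsto e^{(1-1/n)z}$ has a non-negative derivative of order $2n$. It therefore dominates its Hermite interpolant of degree $2n-1$ at the doubled nodes. The Gauss rule integrates this interpolant exactly, so
$$\sum_jw_je^{(1-1/n)z_j}\le\mathbb E\,e^{(1-1/n)|\xi|^2/2}=n^{d/2}.$$
As $z_j\le Cn$, it follows that $m(\mathbb R^d)=(2\pi/\kappa)^{d/2}\sum_jw_je^{z_j}\le Cn^{d/2}$. By (F2), $|\delta_k|\le C|k|^{d/2}$ for $|k|\ge4n$.

The measure $\tilde\nu=\varphi\, m$ is proportional to (1). Integrating Lemma 9 term by term, which (F2) justifies, gives
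$$(\ell_{\tilde\nu}(y)-1)\,q(y)^{1/p}=\int\mathcal K(x,y)\,\big(m(\mathrm dx)-\mathrm dx\big)=c_0\sum_{|k|\ge4n}e^{-t|k|}\delta_k\,\psi_k(\sqrt{\kappa'}y).$$
Taking the $L^p(\mathrm dy)$ norm,
$$\varepsilon:=\|\ell_{\tilde\nu}-1\|_p\le C\sum_{|k|\ge4n}|k|^de^{-t|k|}\le n^Ce^{-4nt}.$$
The mass of $\tilde\nu$ is $\int\ell_{\tilde\nu}q$, which is within $\varepsilon$ of 1. Normalising gives $\|\ell_{\nu_p}-1\|_p\le2\varepsilon/(1-\varepsilon)$. Now use $pt=\theta_p$ and (2). □

**Proof of Proposition 4.** Fix $p$, and let $N$ be the least integer with $\zeta_N\ge\Lambda_p+1$. By (F3), $N=n+O(1)$. Write $z=|u|^2/2$. Let $R(z)$ be the multiple of the polynomial $L_N^{(d/2-1)}(z)/(z-\zeta_N)$ for which $\int R^2\varphi\,\mathrm du=1$. Since $\deg R<N$, orthogonality gives $\int(z-\zeta_N)R^2\varphi\,\mathrm du=0$.

Put
$$\Phi(u)=(z-\Lambda_p)\,R(z)^2\,\varphi(u).$$
Then $\Phi(\sqrt\kappa x)\le0$ for $x\in B_\rho$, and
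$$\int\Phi=\zeta_N-\Lambda_p\ge1,\qquad\int|\Phi|\le\zeta_N+\Lambda_p\le Cn .$$
The polynomial $\Phi/\varphi$ has degree below $4N$. Hence $\Phi=\sum_{|k|<4N}c_k\psi_k$, where $|c_k|\le Cn$ by (F2). Define
$$F(y)=\frac{(\kappa\kappa')^{d/2}}{c_0\int\Phi}\sum_{|k|<4N}c_ke^{t|k|}\psi_k(\sqrt{\kappa'}y),\qquad f_p=F\,q^{1/p-1}.$$
By Lemma 9 and orthonormality,
$$f_p*\varphi_\sigma(x)=\frac1{\varphi(x)}\int\mathcal K(x,y)F(y)\,\mathrm dy=\frac{\kappa^{d/2}\,\Phi(\sqrt\kappa x)}{\varphi(x)\int\Phi}.\tag{4}$$
The right side is non-positive on $B_\rho$. Its integral against $\varphi$ is 1, so $\int f_pq=1$. Both $\sup|F|$ and $\|F\|_{L^2(\mathrm dy)}$ are at most $n^Ce^{4nt}$. By (2),
$$\|f_1\|_\infty\le\rho^C/\mathcal E_1,\qquad\|f_2\|_2^2\le\rho^C/\mathcal E_2 .$$

It remains to bound $\|f_2\|_\infty$. For fixed $d$ and $\rho$, the right side of (4) depends on $(p,\sigma)$ only through $\theta_p$. Consider the larger noise level
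$$\hat\sigma=\sinh\theta_2=\sqrt{2\sigma^2+\sigma^4}.$$
Its parameter $\theta_1$ equals our $\theta_2$. The case $p=1$ at noise $\hat\sigma$ therefore gives a function $\hat f$ with
$$\|\hat f\|_\infty\le\rho^C/\mathcal E_2,\qquad\hat f*\varphi_{\hat\sigma}=f_2*\varphi_\sigma .$$
Thus $f_2$ and $\hat f*\varphi_{\sqrt{\hat\sigma^2-\sigma^2}}$ both lie in $L^2(q)$ and have the same convolution with $\varphi_\sigma$. This convolution is injective on $L^2(q)$, because no coefficient in Lemma 9 with $p=2$ vanishes. The two functions are continuous, so they coincide, and $\|f_2\|_\infty\le\|\hat f\|_\infty$. □

**Proof of Theorems 1 and 2.** Apply Lemma 8 to $(\nu_1,f_1)$ and to $(\nu_2,f_2)$, respectively. □

**Proof of Corollary 5.** The confined problem has the compact action set $B_\rho$. Because of the noise, the law of $(r,s')$ is continuous in the action in total variation. Hence $V_\alpha^*$ solves the confined Bellman equation, and a deterministic stationary policy attains it (Hernández-Lerma & Lasserre, 1999, Theorem 8.3.6).

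Let $Q$ equal $\mathbb E[r+\gamma V^*_\alpha(s')]$ inside the HDR and $Q^{\rm LB}_\beta$ outside it. The hypothesis gives
$$Q^{\rm LB}_\beta\le\max\{V^\beta-1,0\}\le V^*_\alpha .$$
So $\sup_aQ(s,a)=V^*_\alpha(s)$, and the supremum is attained by the action of that policy. It follows that $Q$ is a fixed point of $\mathcal T^*_\beta$, and uniqueness gives $Q=Q^*_\beta$. □

**Proof of Proposition 6.** Here constants depend on $(d,\alpha)$ only. Put $D=2j+2$. By Lemma 8, it suffices to find $\nu$ with $\|\ell_\nu-1\|_2\le C\sigma^{-D}$ and a witness with $\|f\|_\infty\le C\sigma^D$.

For the law of $|\xi|^2$, take the Gauss rule if $j$ is odd, and the Gauss–Radau rule with a node at 0 if $j$ is even, in each case exact to degree $j$. The rule has positive weights and nodes in $[0,b_j]$. The corresponding rotation-invariant $\nu$ is supported in $B_\rho$ and matches all Gaussian moments of degree below $D$. Let $h_k$ be the Hermite polynomials that are orthonormal under $\varphi$. For $\sigma\ge1$, Mehler's formula gives
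$$\|\ell_\nu-1\|_2^2=\sum_{|k|\ge D}\frac{(\int h_k\,\mathrm d\nu)^2}{(1+\sigma^2)^{|k|}}\le\Big(\frac2{1+\sigma^2}\Big)^{D}\sup_{B_\rho}\sum_k2^{-|k|}h_k^2\le C\sigma^{-2D}.$$

For the witness, write $j+1=2n-1+i$ with $i\in\{0,1\}$. With $z=|x|^2/2$, set
$$g(x)=z^i\Big(z-\frac{\rho^2}2\Big)\bigg(\frac{L_n^{(d/2-1+i)}(z)}{z-b_{j+1}/2}\bigg)^2=\sum_{|k|\le D}g_kx^k .$$
Then $g\le0$ on $B_\rho$. Orthogonality and $\rho^2<b_{j+1}$ give $\mathbb Eg(\xi)>0$.

The functionals $F\mapsto\partial^k(F*\varphi)(0)$, for $|k|\le D$, are linearly independent on bounded functions. Also, $F*\varphi$ has bounded derivatives of every order. So there are bounded $F_k$ with $F_k*\varphi(x)=x^k+O(|x|^{D+1})$ on all of $\mathbb R^d$. The function $f_0(y)=\sum_kg_k\sigma^{|k|}F_k(y/\sigma)$ satisfies
$$\|f_0\|_\infty\le C\sigma^D,\qquad f_0*\varphi_\sigma(x)=g(x)+O(|x|^{D+1}/\sigma).$$
For large $\sigma$, the function $f_0-\frac12\mathbb Eg(\xi)$ has a non-positive convolution with $\varphi_\sigma$ on $B_\rho$, and its mean under $q$ is at least $\frac14\mathbb Eg(\xi)$. Dividing by this mean gives the witness. □

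**Proof of Corollary 7.** For $X\sim\nu$,
$$\tfrac12\log(1+\sigma^{-2})-I(X;X+\sigma\xi)=D_{\rm KL}(\ell_\nu q\,\|\,q)+\frac{1-\mathbb EX^2}{2(1+\sigma^2)}.\tag{5}$$

Let $\nu$ be feasible, and take $\eta$ as in Lemma 8 with $f=f_2$. By Cauchy–Schwarz and (3),
$$\Big(\int\sqrt{\ell_\nu}\,q\Big)^2\le\int(1+\eta f_2)\,\ell_\nu q\cdot\int\frac q{1+\eta f_2}\le1-\frac\eta2 .$$
Hence (5) is at least $-2\log\int\sqrt{\ell_\nu}\,q\ge\eta/2\ge\rho^{-C}\mathcal E_2$.

Conversely, let $\varepsilon=\|\ell_{\nu_2}-1\|_2$. The second moment of $\nu_2$ differs from 1 by $|\int y^2(\ell_{\nu_2}-1)q|\le C\varepsilon$. Mix in a point mass at 0 or at 2, with weight $O(\varepsilon)$, to make the second moment exactly 1. Both point masses have $\|\ell\|_2\le C$. The mixture $\nu$ is therefore feasible and has $\|\ell_\nu-1\|_2\le C\varepsilon$. For this $\nu$, (5) is at most $C\varepsilon^2\le\rho^C\mathcal E_2$. □

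## C RELATED WORK

**Support constraints.** Kumar et al. (2019) express the cost of a density threshold through an MDP-dependent suboptimality constant. Liu et al. (2020) bound it using the probability that the comparison policy leaves the retained set, which gives a term linear in $\alpha$ here. Anonymous (n.d.) assumes that nothing is lost relative to $\beta$. Theorem 1 shows that the worst-case loss is positive but, under noise, polynomially smaller than the linear estimate.

**Gaussian mixtures.** Wu & Verdú (2010) used Gauss quadrature as an input to the Gaussian channel, and Proposition 6 follows their moment-matching argument. Polyanskiy & Wu (2014) is the closest work to our main bounds. They restrict the amplitude of the input and obtain upper and lower bounds with different constants in the exponent. Ma et al. (2024) study the related restriction on the number of atoms. We know of no earlier determination of the exponents in $\mathcal E_1$ and $\mathcal E_2$, or of their Airy terms.

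**Techniques.** Rescaling and reweighting a Gauss rule to fit the eigenfunctions of a Gaussian kernel appears in Karvonen & Särkkä (2019) and Karvonen et al. (2021). The polynomial $R$ solves a classical extremal problem of Chebyshev (Szegő, 1975), and Tietäväinen (1990) used the same device for covering radii. The product $W_i$ is a test supermartingale in the sense of Ville (1939). Our additions are the matching pair of constructions from Lemma 9 and the change of noise level that bounds $f_2$. The latter makes the critical horizon sharp against adaptive policies.

## D LIMITATIONS

The results assume an exactly Gaussian behaviour policy and Gaussian noise, and the reward may depend on the action only through its noisy version. They are worst-case statements and do not include estimation error. The constants depend on $d$ and $\sigma$, so Theorems 1 and 2 describe small $\alpha$ in a fixed dimension. We determine the price at polylogarithmic horizons and locate the critical horizon. At intermediate polynomial horizons our upper and lower bounds do not match.
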